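# Bounded components in the solution sets of infinite-dimensional concave vector maximization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** For continuous strictly quasiconcave vector maximization in $R^n$, Hoa, Huy, Phuong and Yen [J. Glob. Optim. **37**, 1–10 (2007)] proved that a bounded solution set is connected. They also proved that a closed, disconnected solution set with finitely many components has no bounded component. We show that their theorems on weakly efficient solutions hold on a closed convex subset of a Banach space if and only if that subset is locally compact. In $\ell^2$, the theorems fail even for unconstrained problems with $m\ge2$ strictly concave quadratic objectives. For such problems, the norm of the weighted-sum solution can be any lower semicontinuous function of the weights with values in $(0,+\infty]$, where $+\infty$ means nonexistence. Consequently, their compact efficient sets are, up to homeomorphism, exactly the compact subsets of $R^{m-1}$. For $m=2$ we determine all the topological types, compact or not. We also construct a problem in $\ell^2$ whose efficient set is closed, infinite and totally disconnected, although its restriction to every closed ball centered at the origin has a connected efficient set.

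**Keywords** Strictly quasiconcave vector maximization · Concave quadratic objective · Bounded component · Compactification procedure · Hilbert space

**Mathematics Subject Classification** 90C29 · 90C48 · 90C20

## 1 Introduction

Let $D$ be a nonempty closed convex subset of a real Banach space $X$. We study the problem

$$(P)\qquad \max\{f(x)=(f_1(x),\dots,f_m(x)) : x\in D\},$$

in which each $f_i$ is continuous and *strictly quasiconcave*. This means that

$$f_i(tx+(1-t)x')\ge\min\{f_i(x),f_i(x')\}\qquad(x,x'\in D,\ 0<t<1), \tag{1.1}$$

with strict inequality whenever $f_i(x)\ne f_i(x')$. We say that $(P)$ satisfies *condition (S)* if (1.1) is strict for all $i$ whenever $x\ne x'$.

Inequalities between vectors are understood coordinatewise. The *efficient set* $E(P)$ consists of the points $x\in D$ for which no $x'\in D$ satisfies $f(x')\ge f(x)$ and $f(x')\neq f(x)$. The *weakly efficient set* $E^w(P)$ consists of those for which no $x'\in D$ satisfies $f(x')>f(x)$. Under (S) the two sets coincide.

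Most of our constructions belong to a very special class, the *unconstrained strictly concave quadratic problems*

$$(Q)\qquad \max\{f(x):x\in X\},\qquad f_i(x)=\ell_i(x)-\tfrac12 q_i(x).$$

Here $\ell_i$ is a continuous linear functional, and $q_i$ is a continuous quadratic form which is *positive definite*, that is, $q_i(x)>0$ for $x\ne0$. A form $q$ is *coercive* if $q(x)\ge c\|x\|^2$ for some $c>0$ and all $x$.

Topological terms refer to the norm topology unless stated otherwise. The number of connected components of a set $Z$ is denoted by $\chi(Z)$. We write $(P_\rho)$ and $(Q_\rho)$ for the problems obtained by adding the constraint $\|x\|\le\rho$, and we put $\Delta=\{\xi\in R^m:\xi\ge0,\ \sum_i\xi_i=1\}$. The *graph* of a function $\varphi$ with values in $(-\infty,+\infty]$ is

$$\operatorname{gr}\varphi=\{(\xi,\varphi(\xi)):\varphi(\xi)<+\infty\}.$$

The basic connectedness theorem is due to Warburton (1983) for $E^w(P)$ and to Benoist (1998) for $E(P)$.

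**Theorem 1.1** *If $X=R^n$ and $D$ is bounded, then $E(P)$ and $E^w(P)$ are connected.*

Hoa et al. (2007, Theorems 2.1, 2.2 and 3.2) applied it to truncated problems and obtained the following result.

**Theorem 1.2** *Let $X=R^n$, and let $Z$ be $E(P)$ or $E^w(P)$.*

(a) *If $Z$ is bounded, then $Z$ is connected.*

(b) *If $Z$ is closed and $2\le\chi(Z)<\infty$, then every component of $Z$ is unbounded.*

They asked whether the finiteness of $\chi(Z)$ is needed, and they observed that it seems hard to remove by this compactification procedure. Hieu et al. (2024) removed it under condition (S). Related theorems for monotone vector variational inequalities were obtained by Yen and Yao (2011) and Hieu (2018). Recently, Hieu (2026) proved that convex polynomial problems have connected weak Pareto sets without any boundedness assumption. In particular, $E(Q)$ is connected when $X=R^n$. All these results are finite-dimensional, although their conclusions make sense in any Banach space.

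Our purpose is to find out how far Theorem 1.2 extends beyond $R^n$, and what the solution sets look like when it fails. We prove the following.

- The assertions about $E^w(P)$ hold for all problems on $D$ exactly when $D$ is locally compact (Theorem 2.1).
- For $(Q)$ in $\ell^2$ with $m\ge2$, every lower semicontinuous function $\Delta\to(0,+\infty]$ is the norm of the weighted-sum solution of some problem (Theorem 3.1). This determines the compact efficient sets for every such $m$, and all the efficient sets for $m=2$, up to homeomorphism.
- The set $E(Q)$ is connected for all problems with a prescribed sum $q=q_1+\dots+q_m$, $m\ge2$, exactly when $q$ is coercive (Theorem 3.3). Otherwise it can consist of any finite positive number of points.
- Theorem 1.2 holds in every Banach space for problems whose truncations have connected solution sets. In this setting the finiteness assumption cannot be dropped (Theorem 4.1).

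Feasible domains are treated in Sect. 2 and quadratic problems in Sect. 3. Section 4 contains the application to the compactification procedure and a linear fractional example.

## 2 The feasible domains to which Theorem 1.2 extends

We first isolate the part of the argument of Hoa et al. (2007) that does not depend on the dimension.

**Lemma 2.1** *Suppose that $E^w(P_\rho)$ is connected for all large $\rho$. Then every nonempty proper subset of $E^w(P)$ which is open and closed in $E^w(P)$ is unbounded. In particular, assertions (a) and (b) of Theorem 1.2 hold for $E^w(P)$. The same is true with $E$ in place of $E^w$.*

*Proof* If $x'$ dominates $x$, in either sense, then by strict quasiconcavity so does every point of the segment $(x,x']$. Hence $E^w(P)$ and $E^w(P_\rho)$ have the same points of norm less than $\rho$.

Suppose that a subset $M$ as in the statement is bounded. Take $\rho$ so large that $M$ and some point of $E^w(P)\setminus M$ lie in the ball $\|x\|\le\rho-1$. Then $M$ is a nonempty proper subset of $E^w(P_\rho)$ which is open and closed in it. This contradicts the assumption.

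Assertion (a) follows at once. Assertion (b) follows because the components of a space with finitely many components are open and closed. The proof for $E$ is the same. □

We shall use a theorem of Kadec and Pełczyński (see Albiac and Kalton 2006, Theorem 1.5.6). *A bounded subset of a Banach space whose norm closure does not contain $0$ contains a basic sequence, unless its weak closure is weakly compact and does not contain $0$.*

**Theorem 2.1** *The following properties of $D$ are equivalent.*

(a) *$D$ is locally compact.*

(b) *For every problem $(P)$ on $D$, the set $E^w(P)$ is connected whenever it is bounded.*

(c) *For every problem $(P)$ on $D$ with $2\le\chi(E^w(P))<\infty$, all components of $E^w(P)$ are unbounded.*

*If $D$ is not locally compact, then there are two Lipschitz concave objectives for which $E(P)=E^w(P)$ is closed, bounded, and has exactly two components.*

*Proof* Assume (a). A homothety with small ratio and center in $D$ maps any given bounded subset of $D$ into a compact neighborhood of that center in $D$. So the feasible set of $(P_\rho)$ is compact, and it is nonempty for large $\rho$.

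For $u\in R^m$, let $S(u)$ be the set of maximizers of $\min_i(f_i-u_i)$ on this feasible set. The multifunction $S$ is upper semicontinuous and has nonempty convex values. Hence its image is connected, as in Warburton (1983). This image is $E^w(P_\rho)$, because every such maximizer is weakly efficient and every weakly efficient $x$ belongs to $S(f(x))$. Lemma 2.1 now gives (b) and (c).

It remains to prove the last assertion. If $D$ is not locally compact, it contains a bounded sequence $(z_n)$ without norm convergent subsequences. If $(z_n)$ has a weakly convergent subsequence, let $z\in D$ be its limit. Otherwise let $z\in D$ be arbitrary. In the latter case $\{z_n\}$ is not relatively weakly compact, by the Eberlein–Šmulian theorem.

In both cases the theorem quoted above gives a bounded basic sequence $(e_n)_{n\ge1}$ in $D-z$ with $\inf_n\|e_n\|>0$. After a translation, $z=0$. The coefficient functionals of $(e_n)$ extend to functionals $e_n^*\in X^*$ with $\|e_n^*\|\le C$ for some constant $C$. Put

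$$D_0=\overline{\operatorname{conv}}\{0,e_1,e_2,\dots\}\subset D,\qquad s_n=2^{-n},\qquad \ell_1=\sum_n s_ne_n^*,\qquad \ell_2=-\sum_n s_n^2e_n^*.$$

Each $x\in D_0$ equals $\sum_n x_ne_n$ with $x_n\ge0$ and $\sum_n x_n\le1$. Consider the probability measure that gives mass $x_n$ to $s_n$ and the remaining mass to $0$. The polynomial $(s-s_n)(s-s_{n+1})$ is nonnegative on $\{0,s_1,s_2,\dots\}$. Integrating it, we get

$$\ell_2(x)+(s_n+s_{n+1})\ell_1(x)\le s_ns_{n+1}, \tag{2.1}$$

with equality exactly when $x\in[e_n,e_{n+1}]$. Thus all points of $\Gamma=\bigcup_n[e_n,e_{n+1}]$ are efficient for $(\ell_1,\ell_2)$ on $D_0$. So is $0$, which is the unique maximizer of $\ell_2$ on $D_0$.

Any other $x\in D_0$ satisfies $0<\ell_1(x)<1/2$. By (2.1), the point of $\Gamma$ with the same value of $\ell_1$ has a larger value of $\ell_2$. Moving that point slightly along $\Gamma$ towards $e_1$, we improve on $x$ in both criteria. Hence both solution sets on $D_0$ equal $\{0\}\cup\Gamma$.

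We pass to $D$ by an exact penalty. Let

$$f_i=\ell_i-\kappa\operatorname{dist}(\cdot,D_0),\qquad \kappa>\max\{\|\ell_1\|,\|\ell_2\|\}.$$

If $x\in D\setminus D_0$, then an almost nearest point $x'\in D_0$ satisfies $f(x')>f(x)$. Therefore $E(P)=E^w(P)=\{0\}\cup\Gamma$.

The set $\Gamma$ is bounded and connected, and $\|x\|\ge1/(2C)$ on $\Gamma$. It is also closed. Indeed, a convergent sequence in $\Gamma$ that is not contained in finitely many segments would have a limit with all coefficients zero, contrary to this lower bound. □

## 3 The solution sets of strictly concave quadratic problems

The objectives in Theorem 2.1 are adapted to $D$ and need not be smooth. We now show that much more can happen with quadratic objectives and no constraints.

For $\xi\in\Delta$ put $f_\xi=\sum_i\xi_if_i$. Let $\Omega(Q)$ be the set of $\xi$ for which $f_\xi$ has a maximizer on $X$. The maximizer is unique, and we denote it by $x(\xi)$. By the usual separation argument for concave problems,

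$$E(Q)=E^w(Q)=\{x(\xi):\xi\in\Omega(Q)\}. \tag{3.1}$$

The analogous formula holds on every closed convex subset of $X$. We define the *norm profile* of $(Q)$ by

$$\nu(\xi)=\|x(\xi)\|\quad\text{if }\xi\in\Omega(Q),\qquad \nu(\xi)=+\infty\quad\text{otherwise}.$$

**Lemma 3.1** *Let $X$ be a Hilbert space, let $f$ be as in $(Q)$, and let $D\subset X$ be closed and convex. Suppose that $\xi^k\to\xi$ in $\Delta$, that $x^k$ maximizes $f_{\xi^k}$ on $D$, and that $(x^k)$ is bounded. Then $f_\xi$ has a maximizer on $D$, and $x^k$ converges weakly to it.*

*In particular, $\nu$ is lower semicontinuous, and the map $(\xi,\nu(\xi))\mapsto x(\xi)$ from $\operatorname{gr}\nu$ onto $E(Q)$ is continuous.*

*Proof* The functions $f_i$ are bounded on bounded sets. Hence $\liminf_k f_\xi(x^k)\ge f_\xi(x)$ for all $x\in D$. Since $f_\xi$ is weakly upper semicontinuous, every weak cluster point of $(x^k)$ maximizes $f_\xi$ on $D$. The maximizer is unique, so the first assertion follows.

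The norm is weakly lower semicontinuous, and weak convergence together with convergence of the norms implies norm convergence. This gives the remaining assertions. □

Our examples come from one fixed problem. Let $m\ge2$ and

$$T=\{t\in\Delta: t_i\ge 1/(2m)\text{ for all } i\}.$$

Let $H=L^2(T)$, where $T$ carries the $(m-1)$-dimensional Lebesgue measure. Define

$$F_i(x)=\int_T\Big(x(t)-\tfrac12t_ix(t)^2\Big)dt,\qquad r_\xi(t)=\frac1{\xi\cdot t}\quad(\xi\in\Delta).$$

For $F_\xi=\sum_i\xi_iF_i$ we have

$$F_\xi(x)=F_\xi(r_\xi)-\tfrac12\int_T(\xi\cdot t)\,(x(t)-r_\xi(t))^2\,dt.$$

Thus $r_\xi$ is the unique maximizer of $F_\xi$ on $H$.

**Lemma 3.2** *Let $\mu$ be a finite signed Borel measure on $\Delta$. If $\int r_\xi\,d\mu(\xi)$ vanishes on a nonempty relatively open subset of $T$, then $\mu=0$. In particular, the vectors $r_\xi$ are linearly independent, and $\xi\mapsto r_\xi$ is a homeomorphism of $\Delta$ onto a compact subset of $H$.*

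*Proof* The function $G(t)=\int(\xi\cdot t)^{-1}d\mu(\xi)$ is real analytic and homogeneous of degree $-1$ on the open positive orthant of $R^m$. It vanishes on a nonempty open cone, hence everywhere. For every multi-index $\alpha$,

$$0=\partial^\alpha G(1,\dots,1)=(-1)^{|\alpha|}\,|\alpha|!\int\xi^\alpha\,d\mu(\xi).$$

So $\mu=0$ by the Weierstrass theorem. Finitely supported measures give the linear independence. The last assertion follows because $\xi\mapsto r_\xi$ is continuous and injective on the compact set $\Delta$. □

The next theorem is our main result. Among positive functions, lower semicontinuity is the only restriction on a norm profile.

**Theorem 3.1** *Let $m\ge2$, and let $\varphi:\Delta\to(0,+\infty]$ be lower semicontinuous. There is a problem $(Q)$ on $\ell^2$ with $m$ objectives whose norm profile is $\varphi$. Moreover, $E(Q)$ is closed, and $(\xi,\varphi(\xi))\mapsto x(\xi)$ is a homeomorphism of $\operatorname{gr}\varphi$ onto $E(Q)$.*

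*Proof* We restrict the functions $F_i$ to a dense subspace of $H$ carrying a suitable Hilbert norm.

Fix $t^0\in T$. Choose a dense sequence $(v_n)$ in $H$ such that each $v_n$ vanishes on some neighborhood of $t^0$ in $T$. Let $V_n=\operatorname{span}\{v_1,\dots,v_n\}$. For every $n$, the linear space

$$\mathcal A_n=\{\xi\mapsto\langle r_\xi,h\rangle_H : h\perp V_n\}$$

is dense in $C(\Delta)$. Indeed, if a measure $\mu$ annihilates $\mathcal A_n$, then $\int r_\xi\,d\mu(\xi)$ lies in $V_n^{\perp\perp}=V_n$. It therefore vanishes near $t^0$, and $\mu=0$ by Lemma 3.2.

Since $\varphi$ is bounded below by a positive constant, we can choose $\varepsilon>0$ so that the same is true of

$$\psi(\xi)=\varphi(\xi)^2-\varepsilon^2\|r_\xi\|_H^2.$$

Being lower semicontinuous, $\psi$ is the pointwise limit of a nondecreasing sequence of positive continuous functions. Multiplying the $n$th of them by $1-2^{-n}$, we obtain continuous functions

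$$0=\psi_0<\psi_1<\psi_2<\cdots,\qquad \psi_n\to\psi\ \text{ pointwise on }\Delta.$$

We choose $h_n\perp V_n$ inductively so that the functions $\sigma_n(\xi)=\sum_{j\le n}\langle r_\xi,h_j\rangle_H^2$ satisfy

$$\psi_{n-1}<\sigma_n<\psi_n\quad\text{on }\Delta. \tag{3.2}$$

To do this, start with $\sigma_0=0$. Given $\sigma_{n-1}\le\psi_{n-1}$, take an element of $\mathcal A_n$ that is uniformly close to the continuous function

$$\Big(\tfrac12(\psi_{n-1}+\psi_n)-\sigma_{n-1}\Big)^{1/2}.$$

Since $\min_\Delta(\psi_n-\psi_{n-1})>0$, a sufficiently close approximation gives (3.2). Letting $n\to\infty$, we get

$$\varepsilon^2\|r_\xi\|_H^2+\sum_{n=1}^\infty\langle r_\xi,h_n\rangle_H^2=\varphi(\xi)^2\qquad(\xi\in\Delta). \tag{3.3}$$

Now define

$$\|x\|_X^2=\varepsilon^2\|x\|_H^2+\sum_{n=1}^\infty\langle x,h_n\rangle_H^2,\qquad X=\{x\in H:\|x\|_X<\infty\}.$$

The map $x\mapsto(\varepsilon x,(\langle x,h_n\rangle_H)_n)$ is an isometry of $X$ onto a closed subspace of $H\oplus\ell^2$. Hence $X$ is a separable Hilbert space. It contains every $v_j$, because $h_n\perp v_j$ for $n\ge j$. So $X$ is dense in $H$ and infinite-dimensional, and we may identify it with $\ell^2$.

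The restrictions $f_i=F_i|_X$ define a problem $(Q)$. By density, $\sup_Xf_\xi=\max_HF_\xi$. Thus $f_\xi$ has a maximizer if and only if $r_\xi\in X$, and then $x(\xi)=r_\xi$. By (3.3), $\nu=\varphi$.

The inclusion $X\to H$ is continuous. Therefore Lemma 3.2 shows that $E(Q)=X\cap\{r_\xi:\xi\in\Delta\}$ is closed in $X$, and that $r_\xi\mapsto(\xi,\|r_\xi\|_X)$ is continuous on $E(Q)$. The inverse map is continuous by Lemma 3.1. □

**Corollary 3.1** *Let $m\ge2$, and consider the problems $(Q)$ on $\ell^2$ with $m$ objectives.*

(a) *The sets $\Omega(Q)$ are exactly the $F_\sigma$ subsets of $\Delta$.*

(b) *A compact space is homeomorphic to some $E(Q)$ if and only if it embeds in $R^{m-1}$.*

*Proof* (a) By Lemma 3.1, $\Omega(Q)=\bigcup_n\{\nu\le n\}$ is an $F_\sigma$ set. Conversely, let $K_1\subset K_2\subset\cdots$ be closed subsets of $\Delta$. Apply Theorem 3.1 to $\varphi(\xi)=\inf\{n\ge1:\xi\in K_n\}$.

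(b) The continuous map $(f_1-f_m,\dots,f_{m-1}-f_m)$ is injective on $E(Q)$. Indeed, two efficient points with the same image have comparable, hence equal, objective values, and then they coincide by (S). So a compact $E(Q)$ embeds in $R^{m-1}$.

Conversely, every compact subset of $R^{m-1}$ has a homeomorphic copy $K\subset\Delta$. Take $\varphi=1$ on $K$ and $\varphi=+\infty$ elsewhere. □

For instance, two objectives can produce a pair of points or a Cantor set, and three can produce a circle. Passing to the weak topology does not restore Theorem 1.2, because the weak and norm topologies agree on a norm compact set. In contrast, Theorem 1.1 does hold in the weak topology for these objectives. By Lemma 3.1, their efficient set on any nonempty bounded closed convex set is a weakly continuous image of $\Delta$.

For two criteria, the quadratic problems already exhaust the topological types that are possible under (S) in Hilbert space.

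**Theorem 3.2** *For a topological space $Z$, the following are equivalent.*

(a) *$Z$ is homeomorphic to $E(P)$ for a bicriteria problem $(P)$ that satisfies (S) on a closed convex subset of a Hilbert space.*

(b) *$Z$ is homeomorphic to $E(Q)$ for a bicriteria problem $(Q)$ on $\ell^2$.*

(c) *$Z$ is homeomorphic to $\operatorname{gr}\varphi$ for a lower semicontinuous function $\varphi:[0,1]\to(0,+\infty]$.*

*Proof* Theorem 3.1 shows that (c) implies (b), and (b) clearly implies (a). Assume (a). As in the preceding proof, $p=f_1-f_2$ is injective on $E(P)$. We claim that

$$\begin{gathered}\text{if }(x^k)\subset E(P)\text{ is bounded and }p(x^k)\to u\in R,\\ \text{then }x^k\text{ converges weakly to a point }x\in E(P)\text{ with }p(x)=u.\end{gathered} \tag{3.4}$$

By the injectivity of $p$, it suffices to consider a subsequence along which $x^k$ converges weakly to some $x\in D$ and $f(x^k)\to y\in[-\infty,+\infty]^2$.

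The upper level sets of $f_i$ are closed and convex, hence weakly closed. So $y\le f(x)$. If one coordinate of $y$ were $-\infty$, then both would be, and $x$ would dominate $x^k$ for large $k$. Thus $y\in R^2$. Since the points $x^k$ are efficient, no $z\in D$ satisfies $f(z)>y$.

Suppose that $f_2(x)>y_2$. For large $k$ we have $f_2(x^k)<f_2(x)$, and therefore $f_1(x^k)>f_1(x)$. A point $z\in(x,x^k)$ close to $x$ then satisfies $f(z)>y$, which is impossible. By symmetry, $f(x)=y$. Hence $x\in E^w(P)=E(P)$ and $p(x)=u$. This proves (3.4).

On $[-\infty,+\infty]$, which is homeomorphic to $[0,1]$, define

$$\varphi(p(x))=1+|p(x)|+\|x\|\quad(x\in E(P)),$$

and let $\varphi=+\infty$ elsewhere. By (3.4), the sets $\{\varphi\le c\}$, $c\in R$, are compact. So $\varphi$ is lower semicontinuous.

The map $x\mapsto(p(x),\varphi(p(x)))$ is a continuous bijection of $E(P)$ onto $\operatorname{gr}\varphi$. Convergence in $\operatorname{gr}\varphi$ gives convergence of the norms and, by (3.4), weak convergence. Hence the inverse map is continuous too. □

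We next find the condition on the sum of the quadratic forms that guarantees connectedness. Part (a) below is the standard Tikhonov regularization argument. Part (b) uses a fact familiar from the theory of operator ranges (cf. Fillmore and Williams 1971): a nonclosed range meets some infinite-dimensional closed subspace only at $0$. We include a proof of the version needed.

**Theorem 3.3** *Let $q$ be a continuous positive definite quadratic form on a Banach space $X$, and let $m\ge2$.*

(a) *If $q$ is coercive, then $E(Q)$ is path connected for every problem $(Q)$ with $\sum_iq_i=q$.*

(b) *If $q$ is not coercive, then for every integer $N\ge1$ there is a problem $(Q)$ with $\sum_iq_i=q$ and $q_i\ge q/(2m)$ whose efficient set consists of exactly $N$ points.*

*Proof* (a) We equip $X$ with the equivalent Hilbert norm $\sqrt q$. On the relative interior of $\Delta$, the form $\sum_i\xi_iq_i$ is coercive. So $x(\xi)$ exists there and depends continuously on $\xi$.

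Let $\eta$ be the barycenter of $\Delta$, and let $\xi\in\Omega(Q)$. Put $\bar x=x(\xi)$ and $x_t=x((1-t)\xi+t\eta)$ for $0<t\le1$. The optimality of $\bar x$ and of $x_t$ gives $f_\eta(x_t)\ge f_\eta(\bar x)$, that is,

$$\frac1{2m}\,q(x_t-\bar x)\le f_\eta'(\bar x)(x_t-\bar x).$$

Hence $(x_t)$ is bounded. By Lemma 3.1, $x_t$ tends weakly to $\bar x$ as $t\to0$. The same inequality then gives norm convergence. Thus a path in $E(Q)$ joins $\bar x$ to $x(\eta)$.

(b) Let the Hilbert space $Y$ be the completion of $X$ under $\sqrt q$, and let $J:X\to Y$ be the inclusion. Its range is dense. It is not closed, since otherwise $q$ would be coercive by the open mapping theorem.

By the closed range theorem, the range of $J^*:Y\to X^*$ is not closed either. So $J^*$ is not bounded below on any closed subspace of finite codimension. We can therefore choose an orthonormal sequence $(h_n)$ in $Y$ such that

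$$|\langle x,h_n\rangle_Y|\le2^{-n}\|x\|_X\qquad(x\in X). \tag{3.5}$$

Partition the positive integers into infinite sets $I_1,I_2,\dots$. Let $Y_1$ be the closed span of the orthogonal vectors $\sum_{n\in I_k}h_n/n$, $k\ge1$. For every nonzero $y\in Y_1$ there are $k$ and $c\ne0$ with $\langle y,h_n\rangle_Y=c/n$ for all $n\in I_k$. By (3.5), $Y_1\cap X=\{0\}$.

Since $q$ is not coercive, $X$ is infinite-dimensional. Choose a subspace $X_0\subset X$ of dimension $N$. Then $Y_0=X_0+Y_1$ is a closed, separable, infinite-dimensional subspace of $Y$, and $Y_0\cap X=X_0$.

Take distinct points $\xi^1,\dots,\xi^N\in\Delta$. By Lemma 3.2, there is a linear isometry $U$ of $Y_0$ onto $H$ that maps $X_0$ onto $\operatorname{span}\{r_{\xi^1},\dots,r_{\xi^N}\}$. Let $\Pi$ be the orthogonal projection of $Y$ onto $Y_0$, and put

$$G_i(y)=F_i(U\Pi y)-\frac1{2m}\|y-\Pi y\|_Y^2,\qquad f_i=G_i|_X.$$

The corresponding quadratic forms are

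$$q_i(x)=\int_Tt_i\,(U\Pi x)(t)^2\,dt+\frac1m\|x-\Pi x\|_Y^2.$$

They satisfy $\sum_iq_i=q$ and $q_i\ge q/(2m)$.

The unique maximizer of $\sum_i\xi_iG_i$ on $Y$ is $U^{-1}r_\xi\in Y_0$. As $X$ is dense in $Y$, we have $\xi\in\Omega(Q)$ exactly when this vector lies in $Y_0\cap X=X_0$. By the linear independence of the $r_\xi$, this happens exactly for $\xi\in\{\xi^1,\dots,\xi^N\}$. Formula (3.1) completes the proof. □

**Corollary 3.2** *Every separable infinite-dimensional Banach space carries a bicriteria problem $(Q)$ for which $E(Q)=E^w(Q)$ consists of two points.*

*Proof* Take functionals $x_n^*$ of norm one that separate the points of $X$, and put $q(x)=\sum_{n\ge1}2^{-n}x_n^*(x)^2$. On the common kernel of $x_1^*,\dots,x_k^*$ we have $q(x)\le2^{-k}\|x\|^2$. So $q$ is not coercive, and Theorem 3.3(b) applies. □

## 4 An application

By Lemma 2.1, connected truncations suffice for Theorem 1.2 in any Banach space. Hoa et al. (2007, Example 3.1) used a planar set to illustrate why this argument has difficulty with infinitely many components. That set is not closed, and it was not presented as a solution set. Theorem 3.1 allows us to realize the obstruction by a closed solution set in which every component is a single point.

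**Theorem 4.1** *There is a bicriteria problem $(Q)$ on $\ell^2$ with the following properties.*

(a) *For every $\rho>0$, the set $E(Q_\rho)=E^w(Q_\rho)$ is connected.*

(b) *The set $E(Q)=E^w(Q)$ is closed and infinite, and all its components are singletons.*

(c) *Every nonempty subset of $E(Q)$ which is open and closed in $E(Q)$ is unbounded.*

The coexistence of one-point components with property (c) is the phenomenon found by Erdős (1940) for the rational points of $\ell^2$, and it suggested our construction.

*Proof* Identify $\Delta$ with $[0,1]$. Apply Theorem 3.1 to the lower semicontinuous function

$$\varphi(s)=1+\sum_{n=1}^\infty\frac{\sin^2(2^n\pi s)}{n}.$$

It is finite at the dyadic rationals. If $s-1/3$ is dyadic, then $\sin^2(2^n\pi s)=3/4$ for large $n$, so $\varphi(s)=+\infty$. Thus $\Omega(Q)$ is infinite and contains no nondegenerate interval. The closed set $E(Q)$ is mapped continuously and bijectively onto $\Omega(Q)$. This proves (b).

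To prove (a), fix $\rho>0$ and put $\psi=\min\{\varphi,\rho\}$. Each weighted sum has a unique maximizer $x_\rho(s)$ on the ball $\|x\|\le\rho$. If $\varphi(s)\le\rho$, this maximizer is $x(s)$. Otherwise it lies on the boundary of the ball. Hence $\|x_\rho(s)\|=\psi(s)$.

By Lemma 3.1, $x_\rho$ is weakly continuous. So $(s,\psi(s))\mapsto x_\rho(s)$ is a norm continuous map of $\operatorname{gr}\psi$ onto $E(Q_\rho)$. It suffices to show that $\operatorname{gr}\psi$ is connected.

Fix $s\in[0,1]$ and a side of $s$ within $[0,1]$. Let $s_j$ be the nearest multiple of $2^{-j}$ lying strictly on that side. The terms with $n\ge j$ vanish at $s_j$, and $|s_j-s|\le2^{-j}$. Therefore

$$\Big|\varphi(s_j)-1-\sum_{n<j}\frac{\sin^2(2^n\pi s)}n\Big|\le\pi\sum_{n<j}\frac{2^{n-j}}n\longrightarrow0.$$

Consequently,

$$(s_j,\psi(s_j))\to(s,\psi(s)). \tag{4.1}$$

We conclude with the classical argument for connected graphs of functions of the first Baire class (see Bruckner 1978, Chap. II). Suppose that $[0,1]$ is partitioned into nonempty sets $U$ and $V$ such that the parts of $\operatorname{gr}\psi$ over them are relatively open. The set $B=\overline U\cap\overline V$ is nonempty and compact. By Baire's theorem, the lower semicontinuous function $\psi|_B$ has a point of continuity $b$. We may assume that $b\in U$. Then $B\cap I\subset U$ for some interval $I$ which contains $b$ and is open in $[0,1]$.

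Choose $v\in V\cap I$, and note that $v\notin B$. Among the points of $B$ in the closed interval between $v$ and $b$, let $b'$ be the one nearest to $v$. Then $b'\in U$. The interval from $v$ to $b'$, with $b'$ removed, misses $B$ and hence lies in $V$. Applying (4.1) at $b'$ from the side of $v$, we obtain a contradiction. This proves (a).

Lemma 2.1 gives (c) for proper subsets. Such subsets exist by (b), so $E(Q)$ is itself unbounded. □

Thus the local character of efficiency, the connectedness of the problems truncated by these balls, and the closedness of the solution set do not together exclude bounded components. Any argument that removes the finiteness assumption from Theorem 1.2(b) must use something more, such as the local compactness of $R^n$. Our example does not decide the finite-dimensional question.

For linear fractional problems on polyhedra in $R^n$, a disconnected weakly efficient set has no bounded component (Hoa et al. 2007, Theorem 3.1). This result fails on the positive cone of $\ell^2$, even when one of the two objectives is linear.

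**Example 4.1** Let $D$ be the cone of vectors $x=(s,y,z)\in R\oplus\ell^2\oplus\ell^2$ with nonnegative coordinates. Put

$$a=\sum_{n\ge1}2^{-n}y_n,\qquad b=\sum_{n\ge1}2^{-n}z_n,\qquad c=\sum_{n\ge1}4^{-n}(y_n+z_n),$$

$$f_1(x)=s+2a-b-c,\qquad f_2(x)=\frac{-s-a-c}{1+s+b}.$$

We show that $E(P)=E^w(P)=\{(0,0,0),(1,0,0)\}$.

If $y_n>0$, replace $(y_n,y_{n+1})$ by $(0,y_{n+1}+2y_n)$. This preserves $a$ and $b$ and decreases $c$, so both objectives increase. The same applies to $z$. Hence every weakly efficient point has the form $(s,0,0)$, with value $(s,-s/(1+s))$.

The origin is the unique maximizer of $f_2$, so it is efficient. The point $(1,0,0)$ has value $(1,-1/2)$. It is efficient because

$$(f_1-1)+(2f_2+1)(1+s+b)=-3c\le0\quad\text{on }D.$$

To exclude the other values of $s$, note that any $a,b\ge0$ can be attained with $c$ arbitrarily small. If $0<s<1$, take the first coordinate equal to $0$, $b=0$, and $a$ slightly larger than $s/2$. For small $c$ both objectives improve, since $s/2<s/(1+s)$. If $s>1$, take the first coordinate slightly larger than $s+1$, with $a=0$ and $b=1$. Again both objectives improve for small $c$, since $(s+1)/(s+3)<s/(1+s)$.

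We leave one question open. For $m\ge3$, Theorem 3.1 realizes the graph of every positive lower semicontinuous function on $\Delta$ as an efficient set. Is every efficient set of an $m$-criteria problem satisfying (S) in Hilbert space homeomorphic to such a graph? Theorem 3.2 gives a positive answer for $m=2$.

## References

Albiac, F., Kalton, N.J.: Topics in Banach Space Theory. Springer, New York (2006)

Benoist, J.: Connectedness of the efficient set for strictly quasiconcave sets. J. Optim. Theory Appl. **96**, 627–654 (1998)

Bruckner, A.M.: Differentiation of Real Functions. Lecture Notes in Mathematics, vol. 659. Springer, Berlin (1978)

Erdős, P.: The dimension of the rational points in Hilbert space. Ann. Math. **41**, 734–736 (1940)

Fillmore, P.A., Williams, J.P.: On operator ranges. Adv. Math. **7**, 254–281 (1971)

Hieu, V.T.: Disconnectedness and unboundedness of the solution sets of monotone vector variational inequalities. arXiv:1804.01078 (2018)

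Hieu, V.T.: A connectedness result for convex polynomial multi-objective optimization without boundedness. arXiv:2610.01029 (2026)

Hieu, V.T., Köbis, E.A.S., Köbis, M.A., Schmölling, P.H.: Unboundedness of the images of set-valued mappings having closed graphs: application to vector optimization. arXiv:2312.14783 (2024)

Hoa, T.N., Huy, N.Q., Phuong, T.D., Yen, N.D.: Unbounded components in the solution sets of strictly quasiconcave vector maximization problems. J. Glob. Optim. **37**, 1–10 (2007)

Warburton, A.R.: Quasiconcave vector maximization: connectedness of the sets of Pareto-optimal and weak Pareto-optimal alternatives. J. Optim. Theory Appl. **40**, 537–557 (1983)

Yen, N.D., Yao, J.-C.: Monotone affine vector variational inequalities. Optimization **60**, 53–68 (2011)
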